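\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\spn}{span}

\title{A short proof of the minimality of the five-diagonal representation on the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure with infinite support on the unit circle. Cantero, Cruz-Barroso and Gonz\'alez-Vera showed that, among the bases of the Laurent polynomials obtained by orthonormalizing $1,z^{\pm1},z^{\pm2},\ldots$ with positive and negative powers interleaved arbitrarily, only the two balanced ones give a five-diagonal matrix for multiplication by $z$, and all the others give a wider band. We prove this in a few lines, without recurrence relations, matrix entries or case analysis. The conclusion extends to orderings that omit some powers of $z$ if infinitely many Schur parameters are nonzero, and can fail for such orderings otherwise. We also give a short self-contained derivation of the nodes and weights of Szeg\H{o} quadrature formulas from Hessenberg and five-diagonal matrices.
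\end{abstract}

\noindent\emph{Keywords:} orthogonal Laurent polynomials, five-diagonal matrices, bandwidth, Szeg\H{o} quadrature formulas.

\section{Introduction}

On the real line, multiplication by the variable is represented in the basis of orthonormal polynomials by a tridiagonal matrix, whose truncations give the nodes and weights of Gaussian quadrature \cite{GW}. On the unit circle the same construction leads to a Hessenberg matrix \cite{Gr}. A band matrix is recovered by orthonormalizing positive and negative powers of $z$ alternately, as in Thron's balanced orderings \cite{Th}. This is the five-diagonal, or CMV, matrix of \cite{CMV1,Wa}; see \cite{Si} for its history.

Cantero, Cruz-Barroso and Gonz\'alez-Vera \cite{CCG} considered general orderings. The theorem they single out as a main result \cite[Theorem 4.3]{CCG} says that the two balanced orderings give five diagonals and that every other ordering gives at least six. Their proof bounds the support of each row and then examines, one by one, the patterns that can occur in an unbalanced ordering. A lower bound obtained in this way also needs the outer diagonals to be nonzero, which the bounds on the supports do not provide.

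Two other approaches are known. Cantero, Moral and Vel\'azquez \cite[Theorem 3.9]{CMV2} parametrize all isometric Hessenberg matrices and deduce that a unitary band matrix with a single subdiagonal or superdiagonal splits into finite blocks. This gives the lower bound of five in any orthonormal basis, but does not say which orderings attain it. Cruz-Barroso and Delvaux \cite{CD} factor the matrix of an arbitrary ordering into Givens transformations, by an induction over intermediate bases, and obtain its entries and zero pattern from the product.

The purpose of this paper is to prove the theorem without any of these computations. Simon \cite[Section 2]{Si} remarks that the CMV matrix is five-diagonal because $z$ and $z^{-1}$ both map the span of the first $k$ basis elements into the span of the first $k+2$. Inclusions of the same kind are used in \cite[Theorem 4.1]{CCG}. Our point is that these inclusions are \emph{equivalent} to the bounds on the band, and do not involve the measure. The theorem then reduces to the remark that two positive integers with sum $2$ are both equal to $1$. We assume that the orthonormal sequence spans all Laurent polynomials, as it must in order to represent an operator on that space. Orderings without this property are treated separately.

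The paper is organized as follows. Section 2 fixes the notation, and Section 3 contains the proof. Section 4 proves the quadrature theorems that give \cite{CCG} its title, so that both of its principal results are covered. The ingredients of that last section are known, and are credited there.

\section{Orthogonal Laurent polynomials. Preliminary results}

Throughout, $\mu$ is a probability measure with infinite support on $\TT=\{z:|z|=1\}$, and $\langle f,g\rangle=\int f\overline g\,d\mu$. We write $\Lambda=\mathbb C[z,z^{-1}]$, $\Lambda_{a,b}=\spn\{z^a,\ldots,z^b\}$, $\PP_n=\Lambda_{0,n}$ and $\PP_{-1}=\{0\}$. The integer part of $x$ is $E[x]$.

A \emph{generating sequence} is a sequence of integers $\{p(n)\}_{n\ge0}$ with $p(0)=0$ and $s(n):=p(n)-p(n-1)\in\{0,1\}$ for $n\geq1$. Put
\[
q(n)=n-p(n),\qquad \LL_n=\Lambda_{-p(n),\,q(n)} .
\]
Thus $\LL_n$ arises from $\LL_{n-1}$ by adjoining the next positive power of $z$ if $s(n)=0$, and the next negative power if $s(n)=1$. The Gram--Schmidt process gives orthonormal Laurent polynomials $\chi_0=1,\chi_1,\ldots$ with
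\[
\LL_n=\spn\{\chi_0,\ldots,\chi_n\},
\]
the new power having a positive coefficient in $\chi_n$. They form a basis of $\Lambda$ exactly when $p$ and $q$ are both unbounded. The \emph{balanced} sequences are $p(n)=E[n/2]$ and $p(n)=E[(n+1)/2]$.

The proof of the main theorem needs nothing more. The remaining facts are used only in Proposition \ref{bounded} and Section 4.

Let $\varphi_n$ be the orthonormal polynomials, which correspond to $p\equiv0$, and let $\varphi_n^*(z)=z^n\overline{\varphi_n(1/\overline z)}$. Since $\varphi_n^*=z^n\overline{\varphi_n}$ on $\TT$, it is a unit vector of $\PP_n$ orthogonal to $z\PP_{n-1}$. We use Szeg\H{o}'s recurrence \cite[Section 11.4]{Sz} in its matrix form: there are \emph{Schur parameters} $\delta_k$, with $|\delta_k|<1$, such that for $k\ge1$
\begin{equation}\label{szego}
\begin{pmatrix}z\varphi_{k-1}\\ \varphi_k^*\end{pmatrix}
=\Theta_k\begin{pmatrix}\varphi_{k-1}^*\\ \varphi_k\end{pmatrix},
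\qquad
\Theta_k=\begin{pmatrix}-\delta_k&\eta_k\\ \eta_k&\overline{\delta_k}\end{pmatrix},
\quad \eta_k=\sqrt{1-|\delta_k|^2}.
\end{equation}
Multiplication by $z^{p(n)}$ is an isometry of $\LL_n$ onto $\PP_n$. It takes $\LL_{n-1}$ onto $\PP_{n-1}$ if $s(n)=0$, and onto $z\PP_{n-1}$ if $s(n)=1$. This gives the known formulas (see \cite[Lemma 4]{CD})
\begin{equation}\label{chi}
\chi_n=z^{-p(n)}\varphi_n\quad\text{if }s(n)=0,\qquad
\chi_n=z^{-p(n)}\varphi_n^*\quad\text{if }s(n)=1 .
\end{equation}

\section{The multiplication operator in $\Lambda$}

The matrix of multiplication by $z$ is
\[
A=(a_{k,l})_{k,l\ge0},\qquad a_{k,l}=\langle z\chi_k,\chi_l\rangle .
\]
Its upper bandwidth $\beta_+$ is the least $m\ge0$ such that $a_{k,l}=0$ whenever $l>k+m$. Its lower bandwidth $\beta_-$ is the least $m\geq0$ such that $a_{k,l}=0$ whenever $k>l+m$. Either may be infinite. The \emph{number of diagonals} of $A$ is $\beta_++\beta_-+1$; as in \cite{CCG}, the band need not be centred on the main diagonal.

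\begin{lemma}\label{band}
Suppose that $\{\chi_n\}$ is a basis of $\Lambda$, and let $m\ge0$. Then
\begin{align*}
\beta_+\le m&\iff q(n+m)>q(n)\ \text{ for all }n\ge0,\\
\beta_-\le m&\iff p(n+m)>p(n)\ \text{ for all }n\ge0.
\end{align*}
\end{lemma}

\begin{proof}
The coefficient of $\chi_l$ in $z\chi_k$ is $a_{k,l}$. So $\beta_+\le m$ means that $z\chi_k\in\LL_{k+m}$ for all $k$. As the spaces are nested, this is the same as $z\LL_n\subset\LL_{n+m}$ for all $n$. Comparing highest powers, this inclusion holds if and only if $q(n)+1\le q(n+m)$.

The coefficient of $\chi_k$ in $z^{-1}\chi_l$ is $\overline{a_{k,l}}$, because $z^{-1}=\overline z$ on $\TT$. So in the same way $\beta_-\le m$ means that $z^{-1}\LL_n\subset\LL_{n+m}$ for all $n$, that is, $p(n)+1\le p(n+m)$.
\end{proof}

\begin{theorem}\label{main}
Suppose that $\{\chi_n\}$ is a basis of $\Lambda$. Then $A$ has exactly five diagonals if $p(n)=E[n/2]$ or $p(n)=E[(n+1)/2]$, and at least six for every other generating sequence.
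\end{theorem}

\begin{proof}
We apply Lemma \ref{band}. If $\beta_+\le1$, then $q$ increases at every step, so $p\equiv0$, contrary to the hypothesis. Hence $\beta_+\ge2$, and likewise $\beta_-\ge2$. Thus there are at least five diagonals. There are exactly five if and only if, for every $n$, both
\[
p(n+2)-p(n)\qquad\text{and}\qquad q(n+2)-q(n)
\]
are positive. These integers have sum $2$, so the condition is $p(n+2)=p(n)+1$ for all $n$. Since $p(0)=0$, its solutions are $E[n/2]$, for $p(1)=0$, and $E[(n+1)/2]$, for $p(1)=1$.
\end{proof}

This completes the proof of the main theorem. The matrix of multiplication by $z^{-1}$ is the conjugate transpose of $A$, so the same statement holds for it.

\begin{example}
Lemma \ref{band} also gives the exact band, for every $\mu$. The number $\beta_+-1$ is the supremum of the lengths of the runs of ones in $s(1),s(2),\ldots$, and $\beta_--1$ is the same for the runs of zeros. The periodic sequence $0,0,1,0,0,1,\ldots$ gives six diagonals, so the bound in Theorem \ref{main} is attained. The sequence of \cite[Example 4.5]{CCG} has longest runs of length two of each kind, and gives seven.
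\end{example}

It remains to consider orderings for which $\{\chi_n\}$ does not span $\Lambda$. Then $A$ is still defined, although it no longer represents the operator on all of $\Lambda$. The statement in \cite{CCG} does not explicitly exclude these orderings, but some restriction is necessary. For normalized Lebesgue measure and $p\equiv0$ we have $\chi_n=z^n$, and $A$ is a shift, with fewer than five diagonals. Such exceptions occur only when the Schur parameters are eventually zero.

\begin{proposition}\label{bounded}
If $p$ or $q$ is bounded and $A$ has finitely many diagonals, then $\delta_n=0$ for all large $n$. Hence, if infinitely many $\delta_n$ are nonzero, the conclusion of Theorem \ref{main} holds for all generating sequences.
\end{proposition}

\begin{proof}
Conjugating the $\chi_n$ on $\TT$ interchanges $p$ and $q$ and transposes $A$. So we may assume that $p(n)=r$ for $n\ge N$. If $n>N+\beta_-$, then $z\chi_n$ is orthogonal to $\LL_N$, which contains $z^{-r}$. By \eqref{chi} and \eqref{szego},
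\[
0=\langle z\chi_n,z^{-r}\rangle=\langle z\varphi_n,1\rangle=-\delta_{n+1}\langle\varphi_n^*,1\rangle .
\]
The last inner product is nonzero, since otherwise $\varphi_n^*$ would be orthogonal to all of $\PP_n$.
\end{proof}

\section{Quadrature formulas on the unit circle}

Fix $n\ge1$ and $u\in\TT$, and put
\[
P=z\varphi_{n-1}+u\varphi_{n-1}^* .
\]
The $n$-point \emph{Szeg\H{o} formula} with parameter $u$ has the zeros of $P$ as nodes and is exact in $\Lambda_{-(n-1),n-1}$; see \cite{JNT} and \cite[Section 5]{CCG}. We prove its existence together with the expression for its weights, so that neither has to be quoted. The operator $U$ below is the unitary truncation of \cite[Theorem 2.2]{CMV3}, and its eigenfunctions appear in \cite[Section 3]{MSS}.

\begin{lemma}\label{quad}
The polynomial $P$ has $n$ distinct zeros $z_1,\ldots,z_n$, all on $\TT$. There are unique numbers $\lambda_j$ such that
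\[
\int f\,d\mu=\sum_{j=1}^n\lambda_jf(z_j)\qquad\text{for all }f\in\Lambda_{-(n-1),n-1},
\]
and they are given by $1/\lambda_j=\sum_{k=0}^{n-1}|\varphi_k(z_j)|^2$.
\end{lemma}

\begin{proof}
For $f\in\PP_{n-1}$ let $Uf=zf-\langle f,\varphi_{n-1}\rangle P$. Then $U$ is multiplication by $z$ on $\PP_{n-2}$, and it sends $\varphi_{n-1}$ to the unit vector $-u\varphi_{n-1}^*$, which is orthogonal to $z\PP_{n-2}$. So $U$ is a unitary operator on $\PP_{n-1}$. Choose an orthonormal basis $e_1,\ldots,e_n$ with $Ue_j=z_je_j$, $z_j\in\TT$. This equation reads
\[
(z-z_j)e_j=\langle e_j,\varphi_{n-1}\rangle P .
\]
Hence $P(z_j)=0$, and $e_j$ is a nonzero multiple of $P/(z-z_j)$. The $e_j$ are independent, so the $z_j$ are distinct. They are therefore all the zeros of $P$, and $e_i(z_j)=0$ exactly when $i\ne j$. Evaluating $f=\sum_i\langle f,e_i\rangle e_i$ at $z_j$ gives
\[
f(z_j)=\langle f,e_j\rangle\,e_j(z_j),\qquad f\in\PP_{n-1}.
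\]
With $\lambda_j=|e_j(z_j)|^{-2}$, Parseval's identity in the basis $\{e_j\}$ becomes
\[
\langle f,g\rangle=\sum_{j=1}^n\lambda_jf(z_j)\overline{g(z_j)},\qquad f,g\in\PP_{n-1}.
\]
Taking monomials for $f$ and $g$ proves exactness. The weights are unique, as one sees by integrating $e_j$. Finally, $\sum_{k<n}|\varphi_k(z_j)|^2=|e_j(z_j)|^2\sum_{k<n}|\langle\varphi_k,e_j\rangle|^2=1/\lambda_j$.
\end{proof}

With $\delta_0=1$, the Hessenberg matrix $\mathcal H=(h_{k,l})_{k,l\ge0}$ has entries
\[
h_{k,l}=-\delta_{k+1}\overline{\delta_l}\,\eta_{l+1}\cdots\eta_k\quad(l\le k),\qquad h_{k,k+1}=\eta_{k+1},
\]
and zeros elsewhere. The five-diagonal matrix is
\[
\mathcal C=(1\oplus\Theta_2\oplus\Theta_4\oplus\cdots)(\Theta_1\oplus\Theta_3\oplus\cdots).
\]
Let $\mathcal H_n(u)$ and $\mathcal C_n(u)$ be their leading submatrices of order $n$, with $\delta_n$ replaced by $u$. The block $\Theta_k$ occupies positions $k-1$ and $k$, so truncation cuts a block in only one of the two factors of $\mathcal C$. Hence $\mathcal C_n(u)=\mathcal E\mathcal O$, where $\mathcal E$ and $\mathcal O$ are the truncated factors, in which $\Theta_n$ has become the $1\times1$ block $(-u)$.

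The next result is \cite[Theorems 5.6 and 5.7]{CCG}. The Hessenberg case goes back to Gragg \cite{Gr}, and the five-diagonal eigenvalues are in \cite[Corollary 2.4]{CMV3}. The block relations \eqref{blocks} are those of \cite{CMV1}.

\begin{theorem}\label{eigen}
Each of the matrices $\mathcal H_n(u)$, $\mathcal C_n(u)$ and $\mathcal C_n(u)^T$ has the nodes $z_1,\ldots,z_n$ as its eigenvalues. The weight $\lambda_j$ is the squared modulus of the first component of any unit eigenvector for $z_j$.
\end{theorem}

\begin{proof}
Take $p(k)=E[k/2]$. Fix a node $z=z_j$, evaluate all functions there, and put
\[
V=(\varphi_0,\ldots,\varphi_{n-1})^T,\qquad X=(\chi_0,\ldots,\chi_{n-1})^T .
\]
By \eqref{chi} and Lemma \ref{quad}, each of $V$, $X$ and $\overline X$ has first component $1$ and squared norm $1/\lambda_j$. Since there are $n$ distinct nodes, it suffices to show that they are eigenvectors of the three matrices for the eigenvalue $z$. Observe that $P(z)=0$ says
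\begin{equation}\label{last}
z\varphi_{n-1}=-u\varphi_{n-1}^* ,
\end{equation}
which is the first row of \eqref{szego} for $k=n$, with $(\delta_n,\eta_n)$ replaced by $(u,0)$.

Iterating the second row of \eqref{szego} gives $\varphi_k^*=\sum_{l\le k}\overline{\delta_l}\,\eta_{l+1}\cdots\eta_k\,\varphi_l$. Substituting this in the first row, and in \eqref{last}, gives $zV=\mathcal H_n(u)V$.

Next, by \eqref{chi} and $|z|=1$,
\[
\chi_{2i}=z^{-i}\varphi_{2i}^*,\quad \overline{\chi_{2i}}=z^{-i}\varphi_{2i},\quad
\chi_{2i+1}=z^{-i}\varphi_{2i+1},\quad \overline{\chi_{2i+1}}=z^{-i-1}\varphi_{2i+1}^* .
\]
So \eqref{szego}, multiplied by $z^{-E[k/2]}$, reads
\begin{equation}\label{blocks}
z\begin{pmatrix}\overline{\chi_{k-1}}\\ \overline{\chi_k}\end{pmatrix}
=\Theta_k\begin{pmatrix}\chi_{k-1}\\ \chi_k\end{pmatrix}\ \ (k\text{ odd}),
\qquad
\begin{pmatrix}\chi_{k-1}\\ \chi_k\end{pmatrix}
=\Theta_k\begin{pmatrix}\overline{\chi_{k-1}}\\ \overline{\chi_k}\end{pmatrix}\ \ (k\text{ even}).
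\end{equation}
These relations for $k<n$, together with \eqref{last} and $\chi_0=1$, say that $\mathcal OX=z\overline X$ and $\mathcal E\overline X=X$. Therefore $\mathcal E\mathcal OX=zX$ and $\mathcal O\mathcal E\overline X=z\overline X$. Both factors are symmetric, so $\mathcal O\mathcal E=\mathcal C_n(u)^T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CCG} M.J. Cantero, R. Cruz-Barroso, P. Gonz\'alez-Vera, A matrix approach to the computation of quadrature formulas on the unit circle, Appl. Numer. Math. 58 (2008) 296--318. Statement numbers refer to arXiv:math/0606388.

\bibitem{CMV1} M.J. Cantero, L. Moral, L. Vel\'azquez, Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle, Linear Algebra Appl. 362 (2003) 29--56.

\bibitem{CMV2} M.J. Cantero, L. Moral, L. Vel\'azquez, Minimal representations of unitary operators and orthogonal polynomials on the unit circle, Linear Algebra Appl. 408 (2005) 40--65; arXiv:math/0405246.

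\bibitem{CMV3} M.J. Cantero, L. Moral, L. Vel\'azquez, Measures on the unit circle and unitary truncations of unitary operators, J. Approx. Theory 139 (2006) 430--468; arXiv:math/0504580.

\bibitem{CD} R. Cruz-Barroso, S. Delvaux, Orthogonal Laurent polynomials on the unit circle and snake-shaped matrix factorizations, J. Approx. Theory 161 (2009) 65--87; arXiv:0712.2738.

\bibitem{GW} G.H. Golub, J.H. Welsch, Calculation of Gauss quadrature rules, Math. Comp. 23 (1969) 221--230.

\bibitem{Gr} W.B. Gragg, Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle, J. Comput. Appl. Math. 46 (1993) 183--198.

\bibitem{JNT} W.B. Jones, O. Nj{\aa}stad, W.J. Thron, Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle, Bull. London Math. Soc. 21 (1989) 113--152.

\bibitem{MSS} A. Mart\'{\i}nez-Finkelshtein, B. Simanek, B. Simon, Poncelet's theorem, paraorthogonal polynomials and the numerical range of compressed multiplication operators, Adv. Math. 349 (2019) 992--1035; arXiv:1810.13357.

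\bibitem{Si} B. Simon, CMV matrices: five years after, J. Comput. Appl. Math. 208 (2007) 120--154; arXiv:math/0603093.

\bibitem{Sz} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., Amer. Math. Soc. Colloq. Publ. 23, Providence, RI, 1975.

\bibitem{Th} W.J. Thron, L-polynomials orthogonal on the unit circle, in: A. Cuyt (Ed.), Nonlinear Numerical Methods and Rational Approximation, Reidel, Dordrecht, 1988, pp. 271--278.

\bibitem{Wa} D.S. Watkins, Some perspectives on the eigenvalue problem, SIAM Rev. 35 (1993) 430--471.

\end{thebibliography}
\end{document}
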